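\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Optimal treatment regimes using an instrumental variable when censoring depends on the unmeasured confounder: identification and rates in latent Cox models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unmeasured variable that affects both adherence and survival is likely to affect dropout too. We study optimal treatment regimes in this situation under latent Cox models, in which the confounder multiplies the death and censoring hazards by time-constant factors with an unspecified joint law. The baseline hazards are unspecified and no copula family is assumed. Under the instrumental variable assumptions of Xia, Zhan and Zhang, an observable rank condition and a richness condition on the baseline hazards, one binary instrument identifies the counterfactual survival function of every regime. For estimation we add regularity bounds, including exponential moments, a uniform rank condition and finitely many strata for the law of the confounder and adherence. We then obtain an exact criterion. Honest confidence bands can shrink at a polynomial rate, uniformly over the models with given baseline hazards, if and only if the planar sets traced by the two cumulative baseline hazards are not pluripolar. In that case a minimum distance regime has polynomially small regret. The criterion holds when a continuous covariate, unrelated to the confounder and to adherence, moves the baseline hazards over an open set. Without such a covariate it fails for piecewise analytic baselines, but holds for almost every smooth perturbation of the censoring hazard.
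\end{abstract}

\section{Introduction}
An optimal treatment regime chooses a treatment from a patient's characteristics so as to maximize a value such as the $t$-year survival probability \citep{jiang}. When patients select their own treatment, the value may be confounded by variables that were never recorded. An instrumental variable (IV) removes this confounding under the assumptions of \citet{wang}, and \citet{cui} used these assumptions to learn regimes. \citet{xia} extended the approach to right-censored outcomes. They require death and censoring to be independent given the \emph{observed} variables.

That requirement is hard to reconcile with the reason for using an IV. In the prostate, lung, colorectal, and ovarian (PLCO) screening trial analyzed by \citet{xia}, the suspected confounder is health status, and about a third of the censored participants had refused further contact. If health affects who attends screening and who dies, it probably affects who stops responding. \citet{xia} end by asking how an IV could be used when death and censoring are independent only given an unobserved variable. This article addresses that question.

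Some structure is needed, because the dependence between two times cannot be learned from their minimum and its cause \citep{tsiatis}. One line of work restricts the copula. It may be known \citep{zheng}, or Archimedean with a parameter identified through exclusion restrictions \citep{hiabu}. Most recently, \citet{tedesco} identified a whole Archimedean generator from one excluded covariate, which may be binary. For a general copula, \citet{shih} identify ratios of covariate effects but not the margins. A second line allows general dependence but needs regressors that act proportionally on both hazards and move the pair of relative risks over an open subset of the plane \citep{heckman,abbring}. A third uses proxies of the unobserved variable \citep{ying}. When treatment is also endogenous, \citet{crommen1,crommen2} obtain point identification with a parametric dependence structure, and \citet{blanco} give bounds.

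This article makes three contributions. We work with Cox models for death and censoring in which the confounder enters through two unrestricted time-constant factors. First, we show that the instrument can be used twice. Among patients who received the same treatment, the two instrument groups share their baseline hazards but have different laws of the two factors. Under a rank condition and a richness condition, this recovers the law of the uncensored data, without a copula family or a moment assumption. The instrument then removes the confounding of treatment as usual. Second, under the regularity conditions of Section~\ref{sec:est}, we determine exactly which baseline hazards permit honest confidence bands of polynomially small width, and we bound the regret for those baselines. The criterion is non-pluripolarity, a notion from several complex variables. Third, we show that the criterion is usually met. It is enough that a continuous covariate unrelated to the confounder and to adherence moves the two baseline hazards over an open set. With no covariate at all, it holds almost surely after an arbitrarily small smooth random perturbation of the censoring hazard. It is not automatic: with constant baseline hazards and no covariate, even identification can fail.

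Section~\ref{sec:meth} gives the model, the identification theorem and the estimator. Section~\ref{sec:asy} gives the asymptotic properties. Section~\ref{sec:app} treats trials in which controls cannot be treated, and Section~\ref{sec:disc} discusses limitations. Appendix~A describes the idea behind the results, and Appendix~B contains the proofs.

\section{Methodology}\label{sec:meth}
Let $A\in\{0,1\}$ be the treatment, $Z\in\{0,1\}$ the instrument, $L$ the covariates and $U$ an unmeasured confounder of any dimension. Let $T^*(z,a)$ be the counterfactual survival time, $T=T^*(Z,A)$ the actual one, $C$ the censoring time and $\tau$ the end of follow-up. We observe $n$ independent copies of $O=(L,Z,A,\wt T,\Delta)$, where $\wt T=\min\{T,C,\tau\}$ and $\Delta$ records which time attains the minimum. Put
\[
\wt\delta(L,U)=P(A=1\mid Z=1,L,U)-P(A=1\mid Z=0,L,U),
\]
and define $\delta(L)$ in the same way without conditioning on $U$. We number the IV assumptions as \citet{xia} do.

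\medskip
\textbf{A2:} (Latent unconfoundedness). $T^*(z,a)\ind (Z,A)\mid L,U$.

\textbf{A3:} (Relevance). $\delta(L)\neq0$ almost surely.

\textbf{A4:} (Exclusion). $T^*(z,a)=T^*(a)$.

\textbf{A5:} (Independence). $Z\ind U\mid L$.

\textbf{A6:} (Positivity). $0<P(Z=1\mid L)<1$ almost surely.

\textbf{A7:} (Independent adherence type). $\wt\delta(L,U)=\delta(L)$ almost surely.
\medskip

The value of a regime $d$ is $S^*(t;d)=P\{T^*(d(L))>t\}$. For a linear regime $d_\eta(L)=I\{(1,L^T)\eta\ge0\}$ with $\|\eta\|_2=1$, we write $S^*(t;\eta)$.

\subsection{Identification of the counterfactual survival function with confounded censoring}
Assumption A1 of \citet{xia} is $T^*(a)\ind C\mid Z,L,A$. We replace it by B1 and B2 below. Write $L=(L_1,L_2)$ with $L_2\in[0,1]^q$. The component $L_2$ is optional: if $q=0$, then $L=L_1$ and B2 is void.

\medskip
\textbf{B1:} (Latent Cox models). Given $(L,U)$, the time $T^*(a)$ has hazard $v(a,L_1,U)\lambda_a(t\mid L)$. Given $(Z,A,L,U)$, the time $C$ is independent of $T$ and has hazard $w(Z,A,L_1,U)\gamma_A(t\mid L)$. The functions $v,w,\lambda_a,\gamma_a$ are positive and unknown. The cumulative baseline hazards $\Lambda_a,\Gamma_a$ are finite and continuous in $\theta=(t,l_2)\in\Theta=[0,\tau]\times[0,1]^q$.

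\textbf{B2:} (Optional covariate). Given $(Z,L_1)$, the variable $L_2$ has a positive density and is independent of $(A,U)$.
\medskip

Thus treatment may change both hazards in any time-varying way, and the instrument may affect censoring directly through $w$. The effect of $L_2$ need not be proportional, and $L_2$ is excluded from neither time. Proportional odds models are covered by adding an exponential variable to $U$.

Fix $a$ and $l_1$, and suppress them where possible. Let $V=v(A,L_1,U)$ and $W=w(Z,A,L_1,U)$. For $z=0,1$, define
\[
\mu_z(\cdot)=P\{(V,W)\in\cdot\,,A=a\mid Z=z,L_1=l_1\},\qquad
K_z(x,y)=\int e^{-xv-yw}\,d\mu_z(v,w).
\]
We write $K=(K_0,K_1)$, with Jacobian matrix $DK$, and use $K_{a,z}$ when the treatment must be shown. Put
\[
\psi(\theta)=\big(\Lambda_a(t\mid l),\Gamma_a(t\mid l)\big),\qquad \cH=\psi(\Theta)\subset\mathbb R^2 .
\]
We call $\cH$ the \emph{hazard set} of $(a,l_1)$.

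Given $Z=z$ and $L=l$, let $R_z(\theta)$, $F_z(\theta)$ and $G_z(\theta)$ be the probabilities of receiving $a$ and, respectively, being at risk at $t$, having been seen to die by $t$, and having been censored by $t$. These functions are observable. By A2, A4, B1 and B2,
\begin{equation}\label{obs}
R_z=K_z(\psi),\qquad dF_z=-\partial_xK_z(\psi)\,d\Lambda_a,\qquad dG_z=-\partial_yK_z(\psi)\,d\Gamma_a .
\end{equation}
Without censoring we would observe $P(T>t,A=a\mid Z=z,L=l)=K_z(\Lambda_a(t\mid l),0)$. Under A2--A7, the argument of \citet{wang} gives
\begin{equation}\label{wald}
P\{T^*(a)>t\mid L=l\}=\frac{2a-1}{\delta(l)}\,(K_1-K_0)\big(\Lambda_a(t\mid l),0\big).
\end{equation}
To pass from \eqref{obs} to \eqref{wald}, we ask that two conditions hold at some point $\theta_0=(t_0,l_{2,0})$ with $t_0>0$. The point may depend on $(a,l_1)$.

\medskip
\textbf{I1:} (Rank). $\det DK(\psi(\theta_0))\ne0$.

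\textbf{I2:} (Richness). If $f$ is real analytic near $\psi(\theta_0)$ and $f(\psi(\theta))=0$ for all $\theta$ near $\theta_0$, then $f$ vanishes near $\psi(\theta_0)$.
\medskip

By \eqref{obs}, I1 is a property of the observed law. It says that among patients on treatment $a$ who leave the risk set at $t_0$, the proportion of deaths differs between the two instrument groups. This can happen because the instrument affects dropout. It can also happen through confounding alone, since conditioning on $A$ makes $Z$ and $U$ dependent.

We call a quantity identified if it takes the same value in every model that satisfies the stated A and B assumptions and gives the same law of $O$. Competing models need not satisfy I1 or I2. We also consider an alternative to A7 that leaves adherence unrestricted.

\medskip
\textbf{A7$^*$:} (Common death factor). $v(0,L_1,U)=v(1,L_1,U)$.

\begin{theorem}\label{t1}
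Assume \textup{A2--A6}, \textup{B1} and \textup{B2}. Suppose that \textup{I1} and \textup{I2} hold for both treatments and almost every $l_1$.

$(1)$ The function $P(T>t,A=a\mid Z,L)$ is identified for $t\le\tau$ and $a=0,1$.

$(2)$ If we further assume \textup{A7}, or further assume \textup{A7$^*$}, then $S^*(t;d)$ is identified for every regime $d$ and every $t\le\tau$. Hence so are the optimal regimes in any class.
\end{theorem}

\begin{remark}\label{r1}
Let $q=1$. Condition I2 holds if $\psi$ is continuously differentiable with a nonzero Jacobian at $\theta_0$. For example, let $\Lambda_a=e^{b_1l_2}\Lambda(t)$ and $\Gamma_a=e^{b_2l_2}\Gamma(t)$, with continuous hazards. Such a point exists unless $\Lambda^{b_2}$ is proportional to $\Gamma^{b_1}$. For constant hazards it suffices that $b_1\ne b_2$.
\end{remark}

\begin{remark}
Let $q=0$ and $0<t_0<\tau$. Condition I2 holds if $\Gamma_a\circ\Lambda_a^{-1}$ is infinitely differentiable near $\Lambda_a(t_0)$ but not analytic there. Indeed, a graph contained in the zero set of a nonzero analytic function has a convergent Puiseux expansion on each side of the point. Smoothness rules out fractional powers and forces the two expansions to agree.
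\end{remark}

Table~\ref{tab} compares Theorem~\ref{t1} with the closest results. It does not contain the theorem of \citet{tedesco}, which needs neither I2 nor a proportional effect of the excluded covariate on censoring.

\begin{table}[ht]
\centering\small
\caption{Comparison of identification results for the survival function.}\label{tab}
\begin{tabular}{llll}
\toprule
&Endogenous&Unobserved dependence&Source of\\
&treatment&of death and censoring&identification\\
\midrule
\citet{xia}&yes&none&binary IV\\
\citet{crommen1}&yes&Gaussian&IV, parametric model\\
\citet{tedesco}&no&Archimedean&one excluded covariate\\
\citet{abbring}&no&two frailties, finite means&two continuous indices\\
Theorem~\ref{t1}&yes&two frailties, any law&binary IV, I1, I2\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An estimator and a confidence band}\label{sec:est}
For estimation, let $L_1$ take values in a fixed finite set. For $B\ge1$, let $\cM_B$ be the class of models that satisfy A2--A7, B1, B2 and the following conditions for all $a$, $z$ and $l_1$.

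\medskip
\textbf{C1:} The joint density of $(L,Z)$ and $|\delta(L)|$ are at least $1/B$.

\textbf{C2:} The hazards $\lambda_a,\gamma_a$ lie in $[1/B,B]$, and $\Lambda_a,\Gamma_a$ are $B$-Lipschitz in $l_2$.

\textbf{C3:} $\int e^{(v+w)/B}d\mu_z\le B$, while $\int v\,d\mu_z$ and $\int w\,d\mu_z$ are at least $1/B$.

\textbf{C4:} $|\det DK|\ge1/B$ on $\cH$.
\medskip

No richness condition is imposed on $\cM_B$. For two laws of $O$, let $\rho(P,P')$ be the supremum of $|P-P'|$ over the events that fix the values of $L_1,Z,A,\Delta$ and some $d_\eta(L)$, and restrict $(L_2,\wt T)$ to a box. These events form a Vapnik--Chervonenkis class. Hence the empirical law $P_n$ satisfies $\E\rho(P_n,P)\le c_0n^{-1/2}$, with $c_0$ free of $P$ \citep{vdv}.

Let $P_M$ be the law of $O$ under a model $M$. Choose $\widehat M\in\cM_B$ to minimize $\rho(P_M,P_n)$ to within $1/n$. Let $\widehat S^*(t;\eta)$ be its value function, and let $\widehat\eta_t$ maximize $\widehat S^*(t;\cdot)$ to within $1/n$. The band $\widehat{\mathcal I}(t,\eta)$ is the smallest closed interval containing the values of $S^*(t;\eta)$ in all models $M\in\cM_B$ with $\rho(P_M,P_n)\le20c_0n^{-1/2}$. It is $[0,1]$ if there is no such model.

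A band is \emph{honest} if, under every $M\in\cM_B$, it covers $S^*(t;\eta)$ for all $t\le\tau$ and all $\eta$ with probability at least $0.95$. Its \emph{width} is the supremum of the lengths of its intervals. By Markov's inequality $\widehat{\mathcal I}$ is honest for every $n$, whether or not the model is identified. Expectations of suprema are outer expectations where necessary.

\section{Asymptotic properties}\label{sec:asy}
A function on an open subset of $\mathbb C^2$ is \emph{plurisubharmonic} if it is upper semicontinuous and its restriction to each complex line is subharmonic, with the value $-\infty$ allowed. A set is \emph{pluripolar} if some plurisubharmonic $u\not\equiv-\infty$ on $\mathbb C^2$ equals $-\infty$ on it. The main example is the zero set of a nonzero holomorphic function $f$, with $u=\log|f|$. Piecewise analytic arcs are pluripolar. A subset of $\mathbb R^2$ with interior points is not, so the hazard sets of Remark~\ref{r1} are not pluripolar.

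\begin{theorem}\label{t2}
Fix $B$ and baseline hazards none of whose hazard sets is pluripolar. There are $C,\kappa>0$ such that, for every $n$ and every $M\in\cM_B$ with these baselines,
\[
\E\sup_{t\le\tau,\,\eta}\big|\widehat S^*(t;\eta)-S^*(t;\eta)\big|\le Cn^{-\kappa},\qquad
\E\sup_{t\le\tau}\Big\{\sup_\eta S^*(t;\eta)-S^*(t;\widehat\eta_t)\Big\}\le Cn^{-\kappa},
\]
and $\widehat{\mathcal I}$ has width at most $Cn^{-\kappa}$ with probability at least $0.95$.
\end{theorem}

The constants depend on the baselines, but the procedure does not. The next theorem shows that the condition on the hazard sets cannot be weakened, and that root-$n$ width is out of reach for all baselines.

\begin{theorem}\label{t3}
Fix baseline hazards that satisfy \textup{C2} for some constant. There is a model $M^\circ$ with these baselines, in which \textup{A1} also holds, such that for every sufficiently large $B$ we have $M^\circ\in\cM_B$ and the following statements.

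$(1)$ There is $\kappa<1/2$ such that, for large $n$, every honest band has width at least $n^{-\kappa}$ with probability at least $0.8$ under $M^\circ$.

$(2)$ If some hazard set is pluripolar, the same holds for every $\kappa>0$.

$(3)$ If $q=0$ and $\Gamma_a$ is proportional to $\Lambda_a$ for some $(a,l_1)$, then another model in $\cM_B$ has the same observed law as $M^\circ$ but a different value of $P\{T^*(a)>t\}$ at every $t\in(0,\tau]$.
\end{theorem}

For given baselines and large $B$, an honest band therefore has uniformly polynomial width for some choice of procedure if and only if no hazard set is pluripolar.

When $q=0$, each hazard set is a single increasing curve. It is pluripolar for Weibull, Gompertz and piecewise constant hazards. The last theorem shows that these familiar cases are exceptional. Fix a smooth function $0\le\varphi\le1$ that equals $1$ on $[0,1]$ and is supported in $(-1/2,3/2)$. For $b>0$ and independent $\epsilon_{jk}$, uniform on $[-1,1]$, put
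\begin{equation}\label{omega}
\omega(t)=b\sum_{j\ge1}e^{-j^2}\sum_{k=1}^{2^j}\epsilon_{jk}\,\varphi(2^jt/\tau-k).
\end{equation}
Then $\omega$ is infinitely differentiable, $\omega(0)=0$, and each derivative of $\omega$ is $O(b)$.

\begin{theorem}\label{t4}
Let $\Lambda$ and $\Gamma$ be cumulative hazards whose hazards lie between two positive constants. For every $b>0$, with probability one, no nondegenerate subarc of $t\mapsto(\Lambda(t),\Gamma(t)+\omega(t))$, $0\le t\le\tau$, is pluripolar.
\end{theorem}

For small $b$, the function $\Gamma+\omega$ is again a cumulative hazard. Almost surely it satisfies I2 at every $t_0$, as well as the hypothesis of Theorem~\ref{t2}. This is ``almost every'' in the sense of prevalence \citep{hunt}. The existence of a smooth non-pluripolar curve is due to \citet{df}, and \citet{clp} showed that quasianalytic graphs are pluripolar. We are not aware of an earlier almost sure statement.

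\section{Application to screening designs}\label{sec:app}
In the PLCO data of \citet{xia}, no control participant is recorded as screened. The group $\{A=1,Z=0\}$ is then empty, so I1 fails for $a=1$. The two untreated groups still suffice if the factors $v$ and $w$ are properties of the patient alone.

\begin{corollary}\label{c1}
Assume \textup{A2--A6}, \textup{B1} and \textup{B2}, restricted to models in which $v$ and $w$ depend only on $(L_1,U)$. Suppose that $P(A=1\mid Z=0)=0$, and that \textup{I1} and \textup{I2} hold for $a=0$ and almost every $l_1$. Then $S^*(t;d)$ is identified for every regime $d$ and every $t\le\tau$.
\end{corollary}

Assumption A7 is not used here. Condition I1 compares the balance of deaths and dropouts among controls with that among participants who declined screening. We have not examined it in the trial data.

\section{Discussion}\label{sec:disc}
Within latent Cox models and under I1 and I2, a binary instrument corrects for an unmeasured variable that drives adherence, death and censoring together. Under C1--C4, whether the correction can be certified at a polynomial rate is decided by the hazard sets alone. Theorem~\ref{t1} recovers whole survival curves, so it also covers restricted means, quantiles within follow-up and cost-penalized values.

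The results have limits. The factors $v$ and $w$ must be constant in time, and the rate theorems need finitely many values of $L_1$. We have not determined the best exponent $\kappa$. The proof extrapolates analytic functions, so $\kappa$ may be small and the constants large, particularly when $q=0$. For this reason the band, which is valid without any richness condition, should accompany the estimated regime. We have not studied the computation of $\widehat M$ or its finite sample performance.

\section*{Appendix A: Intuition underlying the identification}
Fix a treatment and plot the two at-risk probabilities $(R_0,R_1)$ as a point in the plane. By \eqref{obs}, deaths move the point along the curves $x\mapsto K(x,y)$, and dropouts move it along the curves $y\mapsto K(x,y)$. Condition I1 says that these two families cross. Their slopes at the current point are $dF_1/dF_0$ and $dG_1/dG_0$. Both are observable, because the unknown baseline hazards cancel. The slopes are analytic functions of position, so under I2 the visited points determine both families. To undo censoring, follow the dropout curve back from the current point until it meets the death curve through the starting point. The meeting point is $K(\Lambda_a(t),0)$, which is what \eqref{wald} requires.

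\section*{Appendix B: Proofs}
\subsection*{B.1 Tools}
Let $D(p,r)$ be the open polydisc in $\mathbb C^2$ with center $p$ and radius $r$. For real $p$, let $Q(p,r)=D(p,r)\cap\mathbb R^2$. Distances are in the maximum norm, and $u^r(p)=\sup_{D(p,r)}u$. The positive constants $c,C,\kappa$ may change from line to line. We use four known facts; the first three are in \citet{klimek}.

\begin{itemize}
\item[(P1)] (Josefson.) If $u\not\equiv-\infty$ is plurisubharmonic on a connected open set, then $\{u=-\infty\}$ is pluripolar. Countable unions and biholomorphic images of pluripolar sets are pluripolar.
\item[(P2)] For plurisubharmonic $u$, the function $u^r(p)$ is convex and nondecreasing in $\log r$, and it decreases to $u(p)$ as $r\downarrow0$.
\item[(P3)] (Siciak.) A compact set $E$ is not pluripolar if and only if there is $C$ such that $\sup_{D(0,1)}|P|\le C^{\deg P}\sup_E|P|$ for all polynomials $P$.
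\item[(P4)] (\citealp{demailly}; see also \citealp[Theorem~4.2]{dk}.) Let $u$ be plurisubharmonic on a polydisc $\Omega$. Let $(f_i)$ be an orthonormal basis of the holomorphic functions in $L^2(\Omega,e^{-2mu})$, and put $u_m=(2m)^{-1}\log\sum_i|f_i|^2$. For $r$ less than the distance from $p$ to $\partial\Omega$,
\[
u(p)-C/m\le u_m(p)\le u^r(p)+m^{-1}\log(C/r^2),
\]
where $C$ does not depend on $m$ or $u$.
\end{itemize}

The next lemma is also known in substance. For (a) compare \citet{brudnyi}; part (b) is the two-constants theorem.

\begin{lemma}\label{l1}
Let $p\in\mathbb R^2$.

\textup{(a)} If $u\le0$ is plurisubharmonic on $D(p,2r)$, then the average of $-u$ over $Q(p,r)$ is at most $-Cu^r(p)$, with $C$ absolute.

\textup{(b)} If $E\subset D(p,r)$ is not pluripolar, there is $\kappa>0$ such that $\sup_{D(p,r)}|f|\le(\sup_E|f|)^\kappa$ for every holomorphic $f$ with $|f|\le1$ on $D(p,2r)$. If $E$ is a real square, $\kappa$ depends only on the ratio of its side to $r$.
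\end{lemma}

\begin{proof}
(a) Take $p=0$ and $r=1$. If $g\le0$ is subharmonic on $\{|\zeta|<2\}$ and $g\not\equiv-\infty$, then $-g$ is a nonnegative harmonic function plus a Green potential. The Green function $\mathcal G$ of this disc satisfies
\[
\int_{-1}^1\mathcal G(s,\zeta')\,ds\le C(2-|\zeta'|)\le C'\mathcal G(\zeta,\zeta')\qquad(|\zeta|\le1,\ |\zeta'|<2).
\]
With Harnack's inequality this gives $\int_{-1}^1|g|\le C|g(\zeta)|$ for $|\zeta|\le1$. Apply this bound to $u$ in each variable in turn.

(b) For a square, apply (a) to $\log|f|$. In general, suppose that $f_k$ violates the inequality with $\kappa=2^{-k}$. A positive multiple $u_k$ of $\log|f_k|$ then has $u_k\le0$, $u_k^r(p)=-1$ and $u_k\le-2^k$ on $E$. By (a), the plurisubharmonic function $\sum_k2^{-k}u_k$ is integrable over $Q(p,r)$. It equals $-\infty$ on $E$, which contradicts (P1).
\end{proof}

\subsection*{B.2 Proofs of Theorem~\ref{t1} and Corollary~\ref{c1}}
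Mark a competing model with tildes. Fix $a$ and a value $l_1$ at which the functions in \eqref{obs} agree for almost every $l_2$, and call those $l_2$ good. On $(0,\infty)^2$ each $K_z$ is analytic with negative partial derivatives. It is continuous on the closed quadrant and tends to zero as either argument tends to infinity. The same holds for $\wt K_z$.

\emph{Step 1: a local identity.} Define the slopes $\sigma=\partial_xK_1/\partial_xK_0$ and $\sigma'=\partial_yK_1/\partial_yK_0$. By \eqref{obs}, $dF_1=\sigma(\psi)\,dF_0$ and $dG_1=\sigma'(\psi)\,dG_0$. Hence, by continuity, for all $\theta$ with $t>0$,
\[
\wt K(\wt\psi)=K(\psi),\qquad \wt\sigma(\wt\psi)=\sigma(\psi),\qquad \wt\sigma'(\wt\psi)=\sigma'(\psi).
\]
Condition I1 means that the two slopes differ at $\theta_0$. So $\wt K$ is locally invertible at $\wt\psi(\theta_0)$. The map $\Phi=(\Phi^1,\Phi^2)=\wt K^{-1}\circ K$ is analytic near $\psi(\theta_0)$, and $\wt\psi=\Phi(\psi)$ near $\theta_0$. Since $DK=D\wt K(\Phi)\,D\Phi$, Cramer's rule gives
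\begin{equation}\label{cramer}
\partial_x\Phi^2=\frac{\partial_x\wt K_0(\Phi)\,\partial_xK_0}{\det D\wt K(\Phi)}\{\sigma-\wt\sigma(\Phi)\},\qquad
\partial_y\Phi^1=\frac{\partial_y\wt K_0(\Phi)\,\partial_yK_0}{\det D\wt K(\Phi)}\{\wt\sigma'(\Phi)-\sigma'\}.
\end{equation}
Both functions vanish at $\psi(\theta)$ for $\theta$ near $\theta_0$. By I2 they vanish identically. Thus $\Phi(x,y)=(X(x),Y(y))$, and near $\psi(\theta_0)$,
\begin{equation}\label{gauge}
\wt K(X(x),Y(y))=K(x,y).
\end{equation}

\emph{Step 2: the identity is global.} Move $\theta_0$ slightly so that its $l_2$ is good, and fix this $l_2$. Write $\psi(\theta_0)=(x_0,y_0)$ and $\wt\psi(\theta_0)=(\wt x_0,\wt y_0)$. The equation $\wt K_0(X(x),\wt y_0)=K_0(x,y_0)$ extends $X$ to a positive, increasing, unbounded analytic function on a maximal interval $(x_*,\infty)\subset(0,\infty)$. If $x_*>0$, then $X(x_*+)=0$. Extend $Y$ to $(y_*,\infty)$ in the same way. By analyticity, \eqref{gauge} holds on the product of these intervals.

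Let $(t_*,\tau]$ be the set of times at which $\psi$ lies in this product. By \eqref{obs} and \eqref{gauge}, both $\wt\psi$ and $(X(\Lambda),Y(\Gamma))$ solve
\[
dx=-dF_0/\partial_x\wt K_0(x,y),\qquad dy=-dG_0/\partial_y\wt K_0(x,y)
\]
on $(t_*,\tau]$. They agree at $t_0$, so they agree throughout by Gronwall's inequality. If $t_*>0$, then $\Lambda(t_*)=x_*>0$ or $\Gamma(t_*)=y_*>0$. This forces $\wt\Lambda(t_*)=0$ or $\wt\Gamma(t_*)=0$, which is impossible. Hence $t_*=x_*=y_*=0$ and $X(0+)=Y(0+)=0$. So $X$ and $Y$ are homeomorphisms of $[0,\infty)$, and \eqref{gauge} holds on the closed quadrant.

\emph{Step 3: the baselines correspond.} This is the uniqueness argument of \citet{zheng}. Take any good $l_2$, and put $\Lambda^\flat=X^{-1}(\wt\Lambda)$ and $\Gamma^\flat=Y^{-1}(\wt\Gamma)$. The paths $(\Lambda,\Gamma)$ and $(\Lambda^\flat,\Gamma^\flat)$ give the same $R_0$ and $F_0$ under the same $K_0$. Suppose that $\Lambda^\flat(t)>\Lambda(t)$, and let $t_1<t$ be the last earlier time of equality. Equality of $R_0$ gives $\Gamma^\flat\le\Gamma$ on $[t_1,t]$. Hence $\Gamma^\flat\circ(\Lambda^\flat)^{-1}\le\Gamma\circ\Lambda^{-1}$ on $[\Lambda(t_1),\Lambda(t)]$. Now
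\[
F_0(t)-F_0(t_1)=\int_{\Lambda(t_1)}^{\Lambda(t)}-\partial_xK_0\big(x,\Gamma\circ\Lambda^{-1}(x)\big)\,dx,
\]
and $-\partial_xK_0$ is positive and decreasing in $y$. The corresponding integral for the other path is strictly larger, a contradiction. The case $\Lambda^\flat(t)<\Lambda(t)$ is symmetric. Thus $\wt\Lambda=X(\Lambda)$, and $\wt K(\wt\Lambda,0)=K(\Lambda,0)$. This proves (1), and \eqref{wald} gives (2) under A7.

\emph{Step 4: assumption A7$^*$.} Let $X_a$ be the map $X$ for treatment $a$. By A5 and A7$^*$,
\[
g(x):=(K_{1,1}-K_{1,0})(x,0)=(K_{0,0}-K_{0,1})(x,0),
\]
and likewise for $\wt g$. Therefore $\wt g\circ X_0=g=\wt g\circ X_1$. The function $g$ is analytic on $(0,\infty)$, with $g(0)=\delta\ne0$ and $g(\infty)=0$. So each level strictly between $0$ and $\delta$ is attained on a nonempty finite set. Both $X_0$ and $X_1$ map this set increasingly onto the corresponding level set of $\wt g$, and hence they agree on it. They thus agree at uncountably many points, and $X_0=X_1$ by analyticity. It follows that $P\{T^*(a)>t\mid L=l\}=(K_{0,0}+K_{1,0})(\Lambda_a(t\mid l),0)$ is the same in both models. \qed

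\medskip
For Corollary~\ref{c1}, Steps 1 and 2 give \eqref{gauge} for $K_{0,0}$ and $K_{0,1}$. By A5, $K_{1,1}=K_{0,0}-K_{0,1}$ in both models, so \eqref{gauge} holds for $K_{1,1}$ with the same $X$ and $Y$. Step 3 uses only one group, and therefore gives $\wt\Lambda_a=X(\Lambda_a)$ for both $a$. Finally, $P\{T^*(a)>t\mid L=l\}=K_{0,0}(\Lambda_a(t\mid l),0)$. \qed

\subsection*{B.3 Proof of Theorem~\ref{t2}}
\begin{lemma}\label{l2}
Let $M,\wt M\in\cM_B$. Fix $(a,l_1)$, and suppose that the hazard set of $M$ is not pluripolar. If the functions $R_z,F_z,G_z$ of the two models differ by at most $\varepsilon$ on $\Theta$, then
\[
\sup_\Theta\big|\wt K(\wt\Lambda,0)-K(\Lambda,0)\big|\le C\varepsilon^\kappa,
\]
where $C$ and $\kappa$ depend only on $B$, $\tau$, $q$ and the baselines of $M$.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small. By C3, $K$ and $\wt K$ are holomorphic and bounded by $B$ on $\{\re x,\re y>-1/B\}$. By C3 and Jensen's inequality, their partial derivatives are bounded away from zero on $[0,B\tau]^2$.

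\emph{Step 1: slopes.} The function $\sigma(\psi)$ is Lipschitz in $t$, and the density of $F_0$ is bounded below. On a time interval of length $\sqrt\varepsilon$, the ratio of the increments of $F_1$ and $F_0$ therefore equals $\sigma(\psi)+O(\sqrt\varepsilon)$. These ratios differ by $O(\sqrt\varepsilon)$ between the models. Arguing in the same way with $G_z$, we obtain
\begin{equation}\label{slopes}
|\sigma(\psi)-\wt\sigma(\wt\psi)|+|\sigma'(\psi)-\wt\sigma'(\wt\psi)|\le C\sqrt\varepsilon\quad\text{on }\Theta .
\end{equation}

\emph{Step 2: charts.} By C4 and the inverse function theorem, there are uniform constants $0<r_0<1/(4B)$ and $r_1>0$ with the following properties. For each $\theta$, the map $\wt K$ is injective on $D(\wt\psi(\theta),2r_0)$, where $|\det D\wt K|\ge1/(2B)$. Moreover, the image of $D(\wt\psi(\theta),r_0)$ contains $D(\wt K(\wt\psi(\theta)),r_1)$. Since $|K(\psi)-\wt K(\wt\psi)|\le\varepsilon$, there is a uniform $r>0$ such that
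\[
\Phi_\theta=\wt K^{-1}\circ K:\ D(\psi(\theta),2r)\longrightarrow D(\wt\psi(\theta),r_0)
\]
is holomorphic, with uniformly bounded derivative.

Choose $\ell\le\tau$ so small that $|\theta-\theta'|\le\ell$ implies $|\psi(\theta)-\psi(\theta')|<r/2$ and $|\wt\psi(\theta)-\wt\psi(\theta')|<r_0$. For such pairs, injectivity shows that $\Phi_\theta=\Phi_{\theta'}$ on their common domain. Consequently,
\begin{equation}\label{track}
\Phi_\theta(\psi(\theta'))=\wt\psi(\theta')+O(\varepsilon).
\end{equation}
By \eqref{cramer}, \eqref{slopes} and \eqref{track}, the pair $f_\theta=(\partial_y\Phi^1_\theta,\partial_x\Phi^2_\theta)$ is $O(\sqrt\varepsilon)$ at $\psi(\theta')$.

\emph{Step 3: propagation along the hazard set.} Finitely many sets $\{\psi(\theta'):|\theta'-\theta|\le\ell\}$ cover $\cH$. By (P1), one of them is not pluripolar. For the corresponding $\theta$, Lemma~\ref{l1}(b) gives
\begin{equation}\label{off}
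|f_\theta|\le C\varepsilon^\kappa\quad\text{on }D(\psi(\theta),r).
\end{equation}
If \eqref{off} holds at $\theta$ and $|\theta'-\theta|\le\ell$, then $f_{\theta'}$ obeys the same bound on $Q(\psi(\theta'),r/2)$. Lemma~\ref{l1}(b) then gives \eqref{off} at $\theta'$, with a smaller $\kappa$. A bounded number of such steps reaches every point of $\Theta$.

\emph{Step 4: propagation to the axis.} Fix $l_2$ and index the charts by time $s$. Put $X_s(x)=\Phi_s^1(x,\Gamma(s))$ and $Y_s(y)=\Phi_s^2(\Lambda(s),y)$. By \eqref{off}, $\Phi_s=(X_s,Y_s)+O(\varepsilon^\kappa)$ on $D(\psi(s),r)$. Together with \eqref{track}, this gives
\[
\wt\Lambda(t)=X_s(\Lambda(t))+O(\varepsilon^\kappa),\qquad
\wt\Gamma(t)=Y_s(\Gamma(t))+O(\varepsilon^\kappa)\qquad(|t-s|\le\ell).
\]
Define
\[
e(t,t')=\wt K(\wt\Lambda(t),\wt\Gamma(t'))-K(\Lambda(t),\Gamma(t')),\qquad
e_{s,s'}(x,y)=\wt K(X_s(x),Y_{s'}(y))-K(x,y).
\]
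The function $e_{s,s'}$ is holomorphic and bounded on $D((\Lambda(s),\Gamma(s')),r)$. On the box
\[
\mathcal N(s,s')=\{(t,t')\in[0,\tau]^2:|t-s|\le\ell,\ |t'-s'|\le\ell\}
\]
we have $e(t,t')=e_{s,s'}(\Lambda(t),\Gamma(t'))+O(\varepsilon^\kappa)$. Since $\wt K\circ\Phi_s=K$, it follows that $e=O(\varepsilon^\kappa)$ on $\mathcal N(s,s)$.

Now lower $s'$ from $s$ to $0$ in at most $\lceil\tau/\ell\rceil$ steps of length at most $\ell$. The image under $(\Lambda,\Gamma)$ of the overlap of two consecutive boxes contains a real square of side $\ell/B$. Lemma~\ref{l1}(b), applied to $e_{s,s'}$ with radius $r/2$, carries the bound from each box to the next. At the end we have $|e(s,0)|\le C\varepsilon^\kappa$.
\end{proof}

To prove the theorem, let $M$ have the given baselines, let $\wt M\in\cM_B$, and put $\rho=\rho(P_M,P_{\wt M})$. By C2, \eqref{obs} and an integration by parts in time, $R_z,F_z,G_z$ are uniformly Lipschitz in $l_2$. Conditioning on $L_2$ lying in a cube of side $h$ and using C1, we may take $\varepsilon\le C(h+\rho h^{-q})$. The choice $h=\rho^{1/(q+1)}$ gives $\varepsilon\le C\rho^{1/(q+1)}$. The two functions $\delta$ differ by at most $2\varepsilon$, because they are determined by $R_z$ at $t=0$. By Lemma~\ref{l2} and \eqref{wald}, the two conditional counterfactual survival functions differ by at most $C\rho^\kappa$.

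These functions are Lipschitz in $l_2$. Approximating them by constants on cubes of side $h$ shows that the change in the law of $L$ alters $S^*(t;\eta)$ by at most $C(h+\rho h^{-q})$. Hence, with $\kappa\le1$,
\[
\sup_{t,\eta}|\wt S^*(t;\eta)-S^*(t;\eta)|\le C\rho(P_M,P_{\wt M})^\kappa .
\]
Since $\rho(P_M,P_{\widehat M})\le2\rho(P_n,P_M)+1/n$, Jensen's inequality gives the first bound. The regret is at most twice the estimation error plus $1/n$. Finally, with probability at least $0.95$, every model used in the band is within $40c_0n^{-1/2}$ of $M$. \qed

\subsection*{B.4 Proof of Theorem~\ref{t3}}
\emph{Step 1: the model $M^\circ$.} Let $(L,Z)$ be uniform and independent of $U=(V,W,A^\dagger)$. Let $V$ and $W$ be standard exponential, with $W$ independent of $(V,A^\dagger)$. The variable $A^\dagger$ is binary, and
\[
P(A^\dagger=1\mid V)=(1+e^{-V})/4,\qquad P(A=1\mid Z,L,U)=(A^\dagger+Z)/2 .
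\]
Use $V$ and $W$ as the factors for both treatments, and generate the counterfactual and censoring times with independent noise. Then A1--A7, B1 and B2 hold, with $\delta=1/2$. Each $\mu_z$ has a density $m_z$ between $e^{-v-w}/8$ and $e^{-v-w}$. The map $K$ is an invertible linear image of
\[
\Big(\frac1{(1+x)(1+y)},\ \frac1{(2+x)(1+y)}\Big),
\]
whose Jacobian does not vanish on the closed quadrant. So $M^\circ\in\cM_B$ for large $B$.

Fix $(a,l_1)$. We claim that any densities $\wt m_z$ with the same masses as $m_z$, and with $|\wt m_z-m_z|\le\epsilon_0e^{-v-w}$ for a small $\epsilon_0$, arise in a model satisfying A2--A7, B1 and B2. If $\nu_z$ is the first marginal of $\mu_z$, then
\[
P(V\in\cdot\,,A^\dagger=a)=2\nu_{1-a},\qquad P(V\in\cdot\,,A^\dagger\ne a)=2\nu_a-4\nu_{1-a}.
\]
Both measures have density at least $e^{-v}/4$. When $m_z$ is replaced by $\wt m_z$, they remain positive and keep their masses. Use them to draw a new factor $\wt V$ given $A^\dagger$. For each $z$, draw $\wt W_z$ given $\wt V$ from the conditional law under $\wt m_z$. Append these variables to $U$, and use them as the factors for treatment $a$ in stratum $l_1$. This proves the claim. For large $B$ and small $\epsilon_0$, the new model lies in $\cM_B$, even if $\Lambda_a$ is also changed by at most $\epsilon_0$ in Lipschitz norm.

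\emph{Step 2: a deformation.} Put $s(x)=1/(x+3)$, so that $|s(x)|<1$ for $\re x>-2$. Let $P$ be a real polynomial with $|P|\le1/2$ on $D(0,1)$, and put $h(x,y)=P(s(x),s(y))$. Suppose that $\alpha,\beta\in(0,1)$ satisfy
\begin{equation}\label{ab}
|h|\le\alpha\ \text{ on }\cH,\qquad |h(\Lambda_a(t_1\mid l),y_1)|>\beta
\end{equation}
for some $t_1>0$, some $l=(l_1,l_2)$ and some $y_1\in[0,\Gamma_a(t_1\mid l)]$. For a large integer $N$, define
\[
\xi(x,y)=x\,s(x)^3\int_0^{s(y)}P(s(x),u)^{2N}u\,du .
\]
For $\re x,\re y>-2$,
\[
|\xi|\le2\cdot4^{-N}|s(x)s(y)|^2,\qquad \xi(0,y)=0,\qquad \partial_y\xi=-x\,s(x)^3s(y)^3h^{2N}.
\]
For $\re x>-3/2$, the contraction principle gives a unique solution of $\zeta=-\xi(x+\zeta,y)$ with $|\zeta|\le1/4$. This solution is holomorphic, real at real points and zero at $x=0$. It satisfies $|\zeta|\le C4^{-N}|s(x)s(y)|^2$. Set
\[
K^\sharp(x,y)=K(x+\zeta(x,y),y),\qquad \wt\Lambda=\Lambda+\xi(\Lambda,\Gamma),\qquad \wt\Gamma=\Gamma .
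\]
Then $K^\sharp(x+\xi(x,y),y)=K(x,y)$ for $x,y\ge0$. Differentiate this identity and insert $(K^\sharp,\wt\Lambda,\wt\Gamma)$ in \eqref{obs}. The function $R_z$ is unchanged. The densities of $F_z$ and $G_z$ change by $\mp\gamma_a\,\partial_xK_z^\sharp(\wt\psi)\,\partial_y\xi(\psi)$, which is $O(\alpha^{2N})$.

\emph{Step 3: realizing the deformation.} On $\{\re x,\re y\ge-1+N^{-2}\}$, the bound $m_z\le e^{-v-w}$ gives, for large $N$,
\[
|K_z^\sharp-K_z|\le CN^64^{-N}|s(x)s(y)|^2 .
\]
Invert the Laplace transform along $\re x=\re y=-1+N^{-2}$. This shows that $K^\sharp_z-K_z$ is the transform of a real function $g_z$ on the positive quadrant, with
\[
|g_z(v,w)|\le CN^64^{-N}e^{-(1-N^{-2})(v+w)},\qquad \int g_z=0 .
\]
Put
\[
\wt m_z=m_z+g_z\,I\{v+w\le N^2\}+e^{-v-w}\int_{v+w>N^2}g_z .
\]
Then $\wt m_z$ has the same mass as $m_z$, and $|\wt m_z-m_z|\le o(1)e^{-v-w}$. Its transform $\wt K_z$ and first derivatives are within $O(e^{-N^2/2})$ of those of $K_z^\sharp$ on the closed quadrant. Step 1 now provides a model $\wt M\in\cM_B$ with these densities and baselines.

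The observed densities of $M^\circ$ are bounded below. So the $\chi^2$ divergence of $P_{\wt M}$ from $P_{M^\circ}$ is $O(\alpha^{4N})$. Let $N$ be the least integer with $\alpha^{2N}\le c_1n^{-1/2}$. For small $c_1$, the laws of the two samples are within $0.1$ in total variation.

\emph{Step 4: separation.} Write $(x,y)=\psi(t_1,l_2)$. By \eqref{wald}, the conditional survival probability at $t_1$ under treatment $a$ is $1/(1+x)$ in $M^\circ$. In $\wt M$ it is $1/(1+x')+O(e^{-N^2/2})$, where $x'+\xi(x',0)=x+\xi(x,y)$. Therefore
\[
x-x'=\{1+o(1)\}\,x\,s(x)^3\int_0^yh(x,u)^{2N}s(u)^3\,du .
\]
This is nonnegative for every $l_2$. By \eqref{ab} and continuity, it exceeds $c\beta^{2N}$ on a fixed set of covariate values of positive probability. Thus the values of the linear regime that always assigns $a$ differ by at least
\[
c\beta^{2N}\ge c'n^{-\log\beta/(2\log\alpha)} .
\]
Under $M^\circ$, an honest band contains both values with probability at least $0.95+0.85-1=0.8$. This gives the asserted bound on the width for every $\kappa>\log\beta/(2\log\alpha)$.

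\emph{Step 5: the choice of $P$.} Let $\cH'$ be the image of $\cH$ under $(x,y)\mapsto(s(x),s(y))$.

For (1), let $p_*$ be the image of $(\Lambda_a(\tau\mid l),0)$, which is not in $\cH'$. A small multiple of $2-\|p-p_*\|_2^2$ satisfies \eqref{ab} with $\alpha<\beta$. Hence $\log\beta/(2\log\alpha)<1/2$.

For (2), choose $(a,l_1)$ with $\cH$ pluripolar. Then $\cH'$ is pluripolar. By (P3), for each $k$ there is a polynomial of degree $m\ge1$ whose supremum over $D(0,1)$ exceeds $e^{km}$ times its supremum over $\cH'$. Keep the real or the imaginary parts of its coefficients, and rescale. This gives a real $P$ with $\sup_{D(0,1)}|P|=1/2$ and $|P|\le\alpha=e^{-km}$ on $\cH'$. For a fixed $l$, the rectangle
\[
[\Lambda_a(\tau/2\mid l),\Lambda_a(\tau\mid l)]\times[0,\Gamma_a(\tau/2\mid l)]
\]
has a non-pluripolar image, by Lemma~\ref{l1}(a). By (P3), \eqref{ab} holds with $\beta=C^{-m}$, where $C$ does not depend on $k$. So $\log\beta/\log\alpha=(\log C)/k$, which is arbitrarily small.

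For (3), let $\Gamma_a=c_2\Lambda_a$. Keep the baselines, and add $\epsilon(y-c_2x)^2s(x)^3s(y)^3$ to $K_1$. This is the transform of a polynomial times $\epsilon e^{-3(v+w)}$, with total mass zero. Step 1 applies for small $\epsilon$. The added term vanishes with its gradient on $\cH$, so \eqref{obs} is unchanged. It is nonzero at $(x,0)$ for every $x>0$, so \eqref{wald} changes at every $t>0$. \qed

\subsection*{B.5 Proof of Theorem~\ref{t4}}
Take $\tau=1$. It suffices to treat one interval $J\subset(0,1]$ with rational endpoints. Put $b_j=be^{-j^2}$. Let $\psi=(\Lambda,\Gamma+\omega)$, and let $\psi_j$ be the same curve with \eqref{omega} summed only up to level $j$. Then $|\psi-\psi_j|\le3b_{j+1}$. All these curves have a common deterministic Lipschitz constant and lie in a fixed square $Q(0,R)$, $R\ge1$.

Let $\mathcal U$ be the class of plurisubharmonic functions $u\le0$ on $D(0,5R)$ with $u^R(0)\ge-1$. Every plurisubharmonic $u\not\equiv-\infty$ on $\mathbb C^2$ belongs to $\mathcal U$ after a shift and a positive rescaling. We show that, almost surely,
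\begin{equation}\label{goal}
\int_Ju(\psi(t))\,dt>-\infty\quad\text{for all }u\in\mathcal U .
\end{equation}
For $p\in Q(0,R)$ we have $-1\le u^{2R}(p)\le u^{3R}(p)\le0$. By (P2), there is $C_1$ such that
\begin{equation}\label{floor}
u^r(p)\ge-C_1\log(1/r)\qquad(r\le1/2).
\end{equation}

\emph{Step 1: a small net.} We claim that for large $j$ there is a deterministic family $\mathcal F_j$ of at most $\exp(Cj^{21})$ continuous functions on $Q(0,R)$, each bounded by $Cj^2$, with the following property. For every $u\in\mathcal U$, some $f\in\mathcal F_j$ satisfies
\begin{equation}\label{net}
u-j^{-2}\le f\le u^{b_{j+1}}+j^{-2}.
\end{equation}

Apply (P4) with $m=j^5$ and $r=b_{j+1}$. At real points, $e^{2mu_m}$ agrees with the holomorphic function $g(p)=\sum_if_i(p)\overline{f_i(\bar p)}$. By the Cauchy--Schwarz inequality and (P4) with radius $R$, we have $|g|\le C$ on $D(0,2R)$, uniformly in $u$ and $m$. Put $\epsilon=r^{2C_1m}$, so that $\log(1/\epsilon)\le Cj^7$. By (P4) and \eqref{floor}, the function $(2m)^{-1}\log\max(g,\epsilon)$ lies between $u-O(j^{-3})$ and $u^r+O(j^{-3})$, and it is bounded by $Cj^2$.

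Changing $g$ by at most $\epsilon$ changes this function by at most $1/m$. Truncate the Taylor series of $g$ at degree $C\log(1/\epsilon)$ and round its coefficients. This shows that the functions $g$ contain an $\epsilon$-net on $Q(0,R)$ of size at most $\exp\{C\log^3(1/\epsilon)\}$. The claim follows.

\emph{Step 2: concentration.} Let $\mathcal A_j(f)$ be the average of $f(\psi_j(t))$ over $J$. Let $\nu_j$ be the law of $\psi_j(t)$ when $t$ is uniform on $J$, the coefficients of level $j$ are random, and the earlier coefficients are fixed. Each of the $2^j$ coefficients of level $j$ changes $\mathcal A_j(f)$ by at most $Cj^22^{-j}$ for $f\in\mathcal F_j$. The bounded differences inequality \citep{mcd} gives
\[
P\Big\{\mathcal A_j(f)<\int f\,d\nu_j-j^{-2}\Big\}\le\exp(-c2^j/j^8).
\]
By a union bound and the Borel--Cantelli lemma, almost surely none of these events occurs for any $f\in\mathcal F_j$ once $j$ is large. Fix such a realization and any $u\in\mathcal U$.

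Let $I(r)$ be the average of $u^r(\psi(t))$ over $J$. It is finite by \eqref{floor}, and convex and nondecreasing in $\log r$ by (P2). Put $r_j=C_2b_j$, where $C_2\ge4$ is chosen below. Since $D(\psi_j(t),b_{j+1})\subset D(\psi(t),r_{j+1})$, inequality \eqref{net} gives
\begin{equation}\label{one}
I(r_{j+1})\ge\int u\,d\nu_j-3j^{-2}\quad\text{for large }j .
\end{equation}

\emph{Step 3: contraction across scales.} Divide $J$ into intervals $J'$ of lengths between $b_j$ and $2b_j$. Define $\nu_{J'}$ as $\nu_j$, with $t$ uniform on $J'$. Its first coordinate has density at most $C/b_j$, because the hazard of $\Lambda$ is bounded below. For large $j$, some bump of level $j$ equals $1$ at each $t\in J$. So, given $t$, the second coordinate has density at most $1/(2b_j)$. Hence $\nu_{J'}$ has density at most $C/b_j^2$. If $C_2$ is large enough, it is supported in $Q(\psi(t),r_j)$ for every $t\in J'$.

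Apply Lemma~\ref{l1}(a) to $u-u^{2r_j}(p)$ with $p=\psi(t)$, $t\in J'$. This gives
\[
\int u\,d\nu_{J'}\ge u^{r_j}(p)-C\{u^{2r_j}(p)-u^{r_j}(p)\}.
\]
Average over $t$ and over the intervals, and combine with \eqref{one}. The decrements $e_j=I(r_j)-I(r_{j+1})\ge0$ then satisfy
\[
e_j\le C\{I(2r_j)-I(r_j)\}+3j^{-2}\le\frac{C\log2}{2j-1}\,e_{j-1}+3j^{-2}.
\]
The second inequality uses convexity and $\log(r_{j-1}/r_j)=2j-1$. The coefficient of $e_{j-1}$ is eventually below $1/2$, so $\sum_je_j<\infty$. Thus $I(r)$ remains bounded as $r\downarrow0$. By (P2) and monotone convergence, this is \eqref{goal}. \qed

\end{document}
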